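# The Limits of Coherence as a Certificate in Goal-Conditioned Autoregressive Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karwowski and Douglas (2025) found experimentally that the incoherence of a goal-conditioned policy correlates with the failure of acting greedily on the random policy's $Q$ function, the property behind the effective horizon. We determine how far this link holds as a theorem. Suppose that the first $K$ re-trained policies are coherent in a deterministic environment with $A$ actions and horizon $T\ge 2K+4$. For fixed $A$, the worst-case loss of the greedy policy is

$$\Theta\!\left(T/K^{1+\nu}\right),\qquad \nu=\frac2\pi\arctan\frac{\pi}{\log(A-1)}.$$

The exponent $1+\nu$ is $2$ for two actions and $1.861\ldots$ for three. It comes from the complex zeros of the softmax normaliser. Up to logarithmic factors, $T^{1/(1+\nu)}$ coherent rounds are necessary and sufficient to certify the greedy policy, also under stochastic dynamics. We give the sharp dependence on a small error in coherence, and construct coherent environments with effective horizon at least $T-K$.

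## 1 INTRODUCTION

Conditioning a random policy on success weighs each action by its chance of success under random continuation. The resulting policy is *coherent* if the weights stay the same when that policy itself plays the continuation. Karwowski and Douglas (2025) compare this with a finding of Laidlaw et al. (2023): deep RL tends to work when acting greedily on the random policy's $Q$ function is optimal. They measure positive correlations between incoherence and two measures of the failure of this property, and describe a direct theoretical comparison as difficult.

We make that comparison by answering the following question.

> *If goal-conditioning gives a coherent policy, and re-training keeps it coherent up to round $K$, how much can the greedy policy lose?*

A small example shows that the loss need not be zero.

**Example 1.1 (Two trails).** A runner chooses a trail and then makes two binary choices along it. Each step is survived independently, with the probabilities below. Success means surviving all three steps.

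| Trail | Entry | First fork | Second fork |
|---|---|---|---|
| Lake | $8/9$ | $1$ or $1$ | $1$ or $1/7$ |
| Ridge | $1$ | $1$ or $1/3$ | $1$ or $1/3$ |

Random play succeeds with probability $32/63$ on the lake trail and $28/63$ on the ridge. The goal-conditioned policy therefore prefers the lake with odds $8:7$. Its own success probabilities are $50/63$ and $25/36$, again in the ratio $8:7$, so it is exactly coherent. Yet the greedy policy takes the lake and succeeds with probability $8/9$, while the ridge allows certain success.

Further coherent rounds constrain the environment more, and coherence in every round forces the greedy policy to be optimal. Our subject is the rate at which this happens.

### 1.1 Contributions and outline

Our main contribution is a family of coherent environments with large greedy loss, together with a proof that the loss is the largest possible up to a constant. After related work in Section 2 and preliminaries in Section 3, we proceed as follows.

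- Section 4 bounds the loss after $K$ coherent rounds by $O(T/K^{1+\nu})$ for deterministic dynamics, and gives a counterpart for stochastic dynamics.
- Section 5 proves the matching lower bound. It also shows that a single random transition raises the worst-case loss to $\Theta(T/K)$ when $K\le c\sqrt T$.
- Section 6 shows that zero incoherence is compatible with an effective horizon close to $T$, and that exponentially small on-policy incoherence is compatible with a loss linear in $T$.

Section 7 discusses limitations. The proofs are in Appendix A.

## 2 RELATED WORK

**Incoherence** was introduced by Douglas et al. (2024). We use the definition of Karwowski and Douglas (2025), who also identify re-training with lowering the temperature in deterministic environments. The re-training update is also known as reward-weighted regression or success conditioning. Its improvement and convergence properties are studied by Štrupl et al. (2022), Russo (2026), and Brun and Sun (2026). Those results concern the value of the iterates. We ask what their coherence reveals about the environment.

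**The effective horizon** is due to Laidlaw et al. (2023), with a stochastic version in Laidlaw et al. (2024). To our knowledge, the only earlier comparison with incoherence is the experimental one described above.

**Token-level and sequence-level temperature scaling** generally differ (Shih et al., 2023; Karan and Du, 2025). Ji et al. (2026) give the correction factor at a fixed temperature, and Tomihari and Sato (2026) express it through Rényi entropies of suffixes. By Proposition 4.2, our deterministic results describe what agreement at $K$ temperatures implies for greedy decoding.

**Our methods** draw on several classical ideas. Zeros of partition functions at complex temperature go back to Fisher (1965), and Barvinok (2016) uses zero-free regions for extrapolation. Our Blaschke product estimate follows the theory of Müntz polynomials (Borwein and Erdélyi, 1995). The lower bound combines moment matching (Lepski et al., 1999), division of Fourier transforms (Wiener, 1932), and the curve-halving idea of Burago (1992). Kane (2015) obtains related equal-weight designs by topological methods.

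## 3 PRELIMINARIES

We consider finite MDPs with $A\ge2$ actions, $T$ decision steps and initial state $s_1$. States record the time step, and every state is reachable. Rewards lie in $(-\infty,0]$, and step $t$ succeeds ($\mathcal O_t=1$) with probability $e^{r(s_t,a_t)}$. The soft value functions are

$$Q^\pi(s_t,a_t)=\log p_\pi(\mathcal O_{t:T}=1\mid s_t,a_t),\qquad V^\pi(s_t)=\log p_\pi(\mathcal O_{t:T}=1\mid s_t).$$

An optimal policy maximises the probability of success, and its value is $V^*$.

Re-training starts from the uniform policy $\pi_0$. Writing $Q_k,V_k$ for the values of $\pi_k$, it sets

$$\pi_{k+1}(a|s)=\pi_k(a|s)\,e^{Q_k(s,a)-V_k(s)}.\tag{1}$$

Thus $\pi_1$ is the naively goal-conditioned policy. For deterministic dynamics, (1) telescopes along a trajectory $\xi$ with total reward $r(\xi)$. This gives the temperature correspondence of Karwowski and Douglas:

$$\pi_k(\xi)\propto e^{k\,r(\xi)}.\tag{2}$$

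The incoherence of $\pi$ at temperature $\delta$ is

$$\kappa_\delta(\pi)=\mathbb E_\pi\sum_{t=1}^T\mathrm{KL}\big(\pi(\cdot|s_t)\,\|\,\pi^\delta(\cdot|s_t)\big),\qquad \pi^\delta(a|s)\propto e^{Q^\pi(s,a)/\delta}.$$

**Definition 3.1 (Greedy loss).** A deterministic policy $g$ is *greedy* if it maximises $Q_0(s,\cdot)$ in every state. The *greedy loss* is $\Delta=V^*(s_1)-\min_g V^g(s_1)$.

Every greedy policy therefore attains at least $e^{-\Delta}$ times the optimal success probability. For deterministic dynamics, $\Delta$ is also the loss in return.

We write $\operatorname{osc}$ for maximum minus minimum. Positive constants $c,C$ depend only on $A$ and may change between lines. Throughout,

$$b=A-1,\qquad \theta=\arg(\log b+i\pi)\in(0,\pi/2],\qquad \nu=2\theta/\pi,\qquad\gamma=1/\nu.$$

## 4 COHERENCE AS A CERTIFICATE

We allow coherence to hold up to a uniform error.

**Definition 4.1 (Coherent rounds).** Let

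$$\iota_k=\max_s\ \operatorname{osc}_a\big(\log\pi_k(a|s)-kQ_k(s,a)\big).$$

An MDP is *$(K,\eta)$-coherent* if $\iota_k\le\eta$ for $1\le k\le K$. It is *$K$-coherent* if this holds with $\eta=0$.

We have $\kappa_{1/k}(\pi_k)\le T\iota_k$, and the two quantities vanish together. Fixing the temperature at $1/k$ loses no generality for exact coherence.

**Proposition 4.2 (Characterisation).** The following are equivalent.

1. For each $1\le k\le K$ there is a $\delta>0$ with $\kappa_\delta(\pi_k)=0$.
2. The MDP is $K$-coherent.
3. $\pi_k(\cdot|s)\propto\pi_1(\cdot|s)^k$ for all $s$ and all $k\le K+1$.

In other words, re-training stays coherent exactly as long as low-temperature decoding of $\pi_1$ reproduces it.

A *gap vector* is an $x\in[0,\infty)^A$ with a zero coordinate. The gap vector of a state is $x_s(a)=\max_{a'}Q_0(s,a')-Q_0(s,a)$. We write

$$L_x(z)=\log\sum_a e^{-zx(a)},\qquad L_s=L_{x_s}.$$

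The exponent $\nu$ appears when the inverse temperature $z$ is complex.

**Proposition 4.3 (Zero-free sector).** For every gap vector $x$, the function $L_x$ is analytic on the sector $|\arg z|<\theta$, and $|\operatorname{Im}L_x|<\pi$ there.

The sector cannot be enlarged, because $1+be^{-z}$ vanishes at $\log b+i\pi$. Analyticity lets us extrapolate from the first $K$ inverse temperatures to one of order $K^{1+\nu}$.

**Theorem 4.4 (Deterministic certificate).** In a deterministic $(K,\eta)$-coherent MDP, for every integer $1\le n\le K$,

$$\Delta\le CT\left(\frac1{Kn^{\nu}}+9^n\eta\right).$$

**Theorem 4.5 (Stochastic certificate).** In every $K$-coherent MDP, $\Delta\le T\log A/(K+1)$. For $K\ge2$ we also have

$$1-e^{-\Delta}\le \frac{CT\log^2K}{K^{1+\nu}}.$$

## 5 THE LIMITS OF THE CERTIFICATE

Our environments are longer versions of Example 1.1.

**Definition 5.1 (Trail).** The *trail* with gap vectors $x_1,\dots,x_h$ is a chain of $h$ states. In the $t$-th state, action $a$ has reward $-x_t(a)$, and all actions lead to the next state.

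A trail can be completed at no cost. On it, $\pi_k\propto e^{-kx_t}$, so its states are coherent in every round. The value of $\pi_k$ at its first state is

$$\sum_{t=1}^h\big(L_{x_t}(k+1)-L_{x_t}(k)\big).\tag{3}$$

We build two trails whose values (3) differ by the same large amount in rounds $0,\dots,K$, and charge a toll for entering the one that looks better.

**Theorem 5.2 (Matching lower bound).** Let $K\ge1$, $T\ge2K+4$ and $0\le\eta\le T^{-4}$. Put $N=\min\{K,\log(1/\eta)\}$, with $N=K$ when $\eta=0$. There is a deterministic $(K,\eta)$-coherent MDP with $2T-1$ states, in which certain success is possible, such that

$$\Delta\ge\frac{cT}{KN^{\nu}}.$$

Stochastic dynamics can hide much more. In particular, the second bound of Theorem 4.5 is false with $\Delta$ in place of $1-e^{-\Delta}$.

**Theorem 5.3 (One random transition).** For $1\le K\le c\sqrt T$ there is a $K$-coherent MDP, deterministic after its first transition, with $\Delta\ge cT/K$.

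### 5.1 Corollaries

**Corollary 5.4 (Sharp rate).** Under the conditions of Theorem 5.2, the supremum of $\Delta$ over deterministic $(K,\eta)$-coherent MDPs is

$$\Theta\!\left(\frac{T}{K\,\min\{K,\log(1/\eta)\}^{\nu}}\right).$$

**Corollary 5.5 (Rounds needed).** Let $K^*(T)$ be the least $K$ for which $K$-coherence guarantees that every greedy policy attains half the optimal success probability. Over deterministic MDPs, $K^*(T)=\Theta(T^{1/(1+\nu)})$. Over all MDPs, for large $T$,

$$c\,T^{1/(1+\nu)}\le K^*(T)\le C\,(T\log^2T)^{1/(1+\nu)}.$$

| Actions $A$ | 2 | 3 | 4 | 18 | $\to\infty$ |
|---|---|---|---|---|---|
| Loss exponent $1+\nu$ | 2 | 1.862 | 1.786 | 1.533 | $\to1$ |
| Round exponent $1/(1+\nu)$ | 0.5 | 0.537 | 0.560 | 0.652 | $\to1$ |

The certificate can arrive long before re-training converges. On a trail whose gap vectors all equal $(0,1/K,\dots,1/K)$, the policy $\pi_K$ itself still loses $\Theta(T/K)$.

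With two actions and stochastic dynamics, the change is abrupt. After $c\sqrt T$ coherent rounds the greedy policy may attain only an $e^{-\Omega(\sqrt T)}$ fraction of the optimum. After $\omega(\sqrt T\log T)$ coherent rounds it attains a $1-o(1)$ fraction.

## 6 COHERENCE AND THE EFFECTIVE HORIZON

We now treat success as a binary terminal reward. An MDP is *$\ell$-QVI-solvable* if every policy that is greedy after $\ell-1$ steps of value iteration on the random policy's $Q$ function is optimal. The stochastic effective horizon of Laidlaw et al. (2024) is, by definition, at least the smallest such $\ell$. The *misalignment* of Karwowski and Douglas is the fraction of states, under the random policy's occupancy, in which the greedy and optimal actions differ.

**Proposition 6.1.** For $K\ge1$ and $T\ge K+2$, there is a deterministic $K$-coherent MDP with misalignment at least $1-(K+1)/T$ and stochastic effective horizon at least $T-K$.

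For $K=1$, naive goal-conditioning has zero incoherence while the greedy action is wrong in every state before the last two steps. Certifying exact optimality thus needs at least $T-1$ coherent rounds.

Definition 4.1 measures the error uniformly over states. An on-policy average would not suffice, even if it were observed in all rounds.

**Proposition 6.2.** For large even $T$ there is a deterministic MDP with $\Delta\ge cT$ and

$$\sup_{k\ge1}\kappa_{1/k}(\pi_k)\le CT A^{-T/2}.$$

## 7 DISCUSSION

**Incoherence as a diagnostic.** Coherence does certify the greedy policy, at a rate faster than the worst-case progress of re-training. This requires many rounds and uniform precision. By Corollary 5.4, inverse-polynomial precision improves on $T/K$ by only a factor of order $(\log T)^\nu$. These are worst-case statements, and they are consistent with the correlations observed on random MDPs.

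**Limitations and future work.** We assume a uniform prior, as the effective horizon does, and exact re-training. The constants depend on $A$. For stochastic dynamics, a logarithmic gap remains in Corollary 5.5. For $A\ge3$ we also leave open the order of the stochastic loss when $\sqrt T\ll K\ll T^{1/(1+\nu)}$.

## A PROOFS

### A.1 Proofs for Section 4

**Lemma A.1.** In a $(K,\eta)$-coherent MDP, for $1\le k\le K+1$,

$$\big|\log\pi_k(a|s)+kx_s(a)+L_s(k)\big|\le k\eta .$$

*Proof.* Fix $s$ and put $u_k=k^{-1}\log\pi_k(\cdot|s)+x_s$. Then $u_1$ is constant in $a$. By (1), up to a constant in $a$,

$$u_{k+1}-u_k=\frac{kQ_k(s,\cdot)-\log\pi_k(\cdot|s)}{k(k+1)}.$$

Hence $\operatorname{osc}u_k\le\eta$, and the expression in the lemma has oscillation at most $k\eta$. It is the log-ratio of two probability vectors, so it takes both a non-negative and a non-positive value. ∎

*Proof of Proposition 4.2.* Lemma A.1 shows that 2 implies 3. Under 3, equation (1) gives $Q_k=\log\pi_1$ up to a constant in $a$, which implies 2. Clearly 2 implies 1.

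Assume 1. If $Q_0(s,\cdot)$ is constant in every state, then $\pi_k=\pi_0$ and 2 holds. Otherwise take a latest state $s$ where it is not constant. By induction on $k$, the policy stays uniform in all later states. So $Q_k(s,\cdot)=Q_0(s,\cdot)$ and $\pi_k(\cdot|s)\propto e^{kQ_0(s,\cdot)}$. Every state is visited with positive probability, so $\kappa_\delta(\pi_k)=0$ forces $\delta=1/k$ and then $\iota_k=0$. ∎

*Proof of Proposition 4.3.* It suffices to show that $S=\sum_ae^{-zx(a)}$ avoids $(-\infty,0]$. This is clear for real $z$. By conjugation, we may otherwise write $z=y(q+i)$ with $y>0$ and $q>\cot\theta=(\log b)/\pi$. Then

$$\operatorname{Re}S-q\operatorname{Im}S=\sum_a h(yx(a)),\qquad h(t)=e^{-qt}(\cos t+q\sin t).$$

Since $h'(t)=-(1+q^2)e^{-qt}\sin t$, the minimum of $h$ on $[0,\infty)$ is $h(\pi)=-e^{-q\pi}$. One summand is $h(0)=1$. The sum is therefore at least $1-be^{-q\pi}>0$. ∎

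**Lemma A.2 (Extrapolation).** Let $0<\vartheta\le\pi/2$ and $q=\pi/(2\vartheta)$. On the sector $|\arg z|<\vartheta$, let $H$ be analytic and $U$ harmonic, with $|H|\le U$. For an integer $n>q+1$ and $d>0$, put $M=nd\,(n/(q+1))^{1/q}$. Then $M\ge n^{1+1/q}d/2$, and

$$|H(M)|\le e^{-2}U(M)+9^n\max_{1\le j\le n}|H(jd)|.$$

*Proof.* The first claim follows from $q+1\le2^q$. The map $\zeta=(M^q-z^q)/(M^q+z^q)$ sends the sector conformally onto the unit disc. It sends $M$ to $0$ and $jd$ to a point $\zeta_j\in(0,1)$. Let

$$B(\zeta)=\prod_{j=1}^n\frac{\zeta-\zeta_j}{1-\zeta_j\zeta}.$$

Integrate $H/(\zeta B)$ over circles of radius tending to $1$, on which $|B|\to1$ uniformly. The residue theorem and the mean value property of $U$ give

$$\left|\frac{H(M)}{B(0)}+\sum_j\frac{H(jd)}{\zeta_jB'(\zeta_j)}\right|\le U(M).$$

We have $|B(0)|=\prod_j\zeta_j\le\exp(-2\sum_j(jd/M)^q)\le e^{-2}$, and $|B(0)|/\zeta_j\le1$. Since $q\ge1$,

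$$\frac1{|B'(\zeta_j)|}\le\prod_{i\ne j}\frac{i^q+j^q}{|i^q-j^q|}\le\prod_{i\ne j}\frac{i+j}{|i-j|}=\frac{(n+j)!}{2\,j!\,j!\,(n-j)!}\le\frac{3^{n+j}}2 .$$

These bounds sum to at most $9^n$. ∎

*Proof of Theorem 4.4.* Take an optimal trajectory $(s_t^*,a_t^*)$, and let $s_t^g$ be the states of a worst greedy trajectory. Put

$$D=\Delta+\sum_tx_{s_t^*}(a_t^*)\ge\Delta,\qquad G(z)=\sum_t\big(L_{s_t^g}(z)-L_{s_t^*}(z)\big).$$

By (2), the log-ratio of the probabilities of the two trajectories under $\pi_k$ is $k\Delta$. Lemma A.1 therefore gives

$$|kD-G(k)|\le2Tk\eta\qquad(1\le k\le K).\tag{4}$$

For $z>0$ we have $0\le L_x(z)\le\log A$, so $|G(z)|\le T\log A$. Taking $k=K$ gives $D\le T\log A/K+2T\eta$. This proves the theorem when $n\le\gamma+1$.

Otherwise take $\vartheta=\theta$ and $d=\lfloor K/n\rfloor$ in Lemma A.2, so that $M\ge Kn^\nu/4$. Put

$$H(z)=\frac{Dz-G(z)}{z+M}.$$

On the sector, $|z+M|\ge\max\{|z|,M\}$, so $|H|\le D+|G|/M$. By Proposition 4.3,

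$$|G|^2=\operatorname{Re}(G^2)+2(\operatorname{Im}G)^2\le\operatorname{Re}(G^2)+8\pi^2T^2 .$$

Using $|G|\le(T+|G|^2/T)/2$, we obtain the harmonic majorant

$$U=D+\frac1M\left(40T+\frac{\operatorname{Re}(G^2)}{2T}\right).$$

We have $U(M)\le D+CT/M$ and $H(M)\ge D/2-CT/M$. By (4), $|H(jd)|\le2T\eta$. Lemma A.2 now gives

$$\left(\tfrac12-e^{-2}\right)D\le CT/M+2\cdot9^nT\eta.\qquad∎$$

*Proof of Theorem 4.5.* By Lemma A.1 and (1), for every action $a$ and $0\le k\le K$,

$$V_k(s)=Q_k(s,a)+x_s(a)+L_s(k+1)-L_s(k).$$

For a deterministic policy $\sigma$, define

$$W_\sigma(z)=\mathbb E_\sigma\exp\sum_t\big(r(s_t,a_t)+x_{s_t}(a_t)+L_{s_t}(z+1)-L_{s_t}(z)\big).$$

Let $\bar W_\sigma$ be the same expectation without the $L$ terms. Unrolling the identity along $\sigma$ gives $W_\sigma(k)=e^{V_k(s_1)}$ for $0\le k\le K$, whichever $\sigma$ we choose. For a worst greedy policy $g$ and an optimal policy $*$, we have

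$$\bar W_g=e^{V^g(s_1)},\qquad \bar W_*\ge e^{V^*(s_1)}.$$

On $[0,\infty)$, each $L_s$ is convex and non-increasing, with values in $[0,\log A]$. Hence $0\le L_s(K)-L_s(K+1)\le\log A/(K+1)$. The first bound follows from

$$A^{-T/(K+1)}\bar W_*\le W_*(K)=W_g(K)\le\bar W_g.$$

For the second bound, we may assume that $K$ is large and that $\varepsilon=1-\bar W_g/\bar W_*$ is positive. Note that $\varepsilon\ge1-e^{-\Delta}$.

Let $\vartheta=\theta(1-1/\log K)$ and $|\arg z|<\vartheta$. The disc of radius $|z|\sin(\theta/\log K)$ about $z$ lies in the sector of Proposition 4.3. The gradient estimate for the bounded harmonic function $\operatorname{Im}L_s$ gives $|L_s'(z)|\le C\log K/|z|$. The segment $[z,z+1]$ stays in the smaller sector, and its points have modulus at least $|z|$. With $\Lambda=CT\log K$, it follows that

$$|W_\sigma(z)-\bar W_\sigma|\le\bar W_\sigma\big(e^{\Lambda/|z|}-1\big).$$

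The function $F=(W_*-W_g)/(\bar W_*-\bar W_g)$ vanishes at $1,\dots,K$. By Bernoulli's inequality,

$$|F(z)-1|\le\frac2\varepsilon\big(e^{\Lambda/|z|}-1\big)\le e^{2\Lambda/(\varepsilon|z|)}-1 .$$

Take $M$ from Lemma A.2 with this $\vartheta$, $n=K$ and $d=1$. Then $M\ge K^{1+\nu}/(2e)$. Suppose that $M\ge4\Lambda/(\varepsilon\cos\vartheta)$. Since $\operatorname{Re}(1/z)\ge\cos\vartheta/|z|$, the function $H(z)=F(z)e^{-M/(2z)}$ satisfies $|H|\le1$. But

$$|H(M)|\ge(2-e^{1/2})e^{-1/2}>e^{-2},$$

which contradicts Lemma A.2. Hence $\varepsilon<4\Lambda/(M\cos\vartheta)$, and $\cos\vartheta\ge c/\log K$ finishes the proof. ∎

### A.2 Proofs for Section 5

The proof of Theorem 5.2 has three steps. We approximate a linear function by a signed mixture of the $L_x$. We then correct the error at the integers. Finally, we replace the mixture by two finite lists of gap vectors.

**Lemma A.3 (Approximation).** Let $X$ be the convex set of gap vectors with $x(1)=0$. There is a finite signed measure $\mu$ on $X$, depending only on $A$, such that

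$$\left|\int L_x(z)\,d\mu(x)-z\right|\le C\exp(-cz^{-\gamma})\qquad(0<z\le1).$$

*Proof for $A=2$.* Here $\gamma=1$. Let $E(u)=e^{iu}/(u+i)^4$. The function $\log(2\cosh(y/2))$ is analytic and $O(1+|y|)$ on $|\operatorname{Im}y|\le1$. Moving the contour to $\operatorname{Im}u=1/z$ gives

$$\int_{\mathbb R}\log\big(2\cosh(zu/2)\big)E(u)\,du=O(e^{-1/z}).$$

For real $u$, the logarithm equals $z|u|/2+L_{(0,|u|)}(z)$. Rotating both half-lines onto the positive imaginary axis gives

$$\int_{\mathbb R}|u|E(u)\,du=-2I,\qquad I=\int_0^\infty\frac{ye^{-y}}{(1+y)^4}\,dy>0.$$

Take $\mu$ to be the image of $I^{-1}\operatorname{Re}E(u)\,du$ under $u\mapsto(0,|u|)$.

*Proof for $A\ge3$.* Here $b\ge2$ and $\gamma>1$. We use the Mellin transform $\hat f(w)=\int_0^\infty f(u)u^{w-1}du$. On $w=it$, it is the Fourier transform on $L^1(du/u)$. For $\beta\in\{b,1/b\}$, let

$$\psi_\beta(u)=\log(1+\beta e^{-u}),\qquad\phi_\beta(u)=-u\psi_\beta'(u),$$

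so that

$$\hat\phi_\beta(w)=\int_0^\infty\frac{u^w\,du}{1+e^u/\beta}\qquad(\operatorname{Re}w>-1).$$

For $\beta=1/b$, expanding the denominator gives

$$\hat\phi_{1/b}(it)=\Gamma(1+it)\sum_{j\ge1}(-1)^{j+1}b^{-j}j^{-1-it}.$$

This never vanishes, because $\sum_{j\ge2}b^{-j}/j\le b^{-2}<b^{-1}$.

For $\beta=b$, rotate the contour to a ray of angle $\theta'$, where $\theta<\theta'<\arg(\log b+3\pi i)$. It crosses only the pole $u_0=\log b+i\pi$. For $|\operatorname{Re}w|\le1/2$ and $t=\operatorname{Im}w\ge0$, we get

$$\hat\phi_b(w)=-2\pi i\,u_0^{w}+O(e^{-\theta't}),\qquad|u_0^w|=|u_0|^{\operatorname{Re}w}e^{-\theta t}.$$

By conjugation and Cauchy's estimate, $1/\hat\phi_b(it)$ and its derivative are $O(e^{\theta|t|})$ for large $|t|$. Choose a smooth compactly supported $\chi$ equal to $1$ on a sufficiently large interval about $0$, and put

$$h_b(t)=\frac{1-\chi(t)}{\hat\phi_b(it)},\qquad h_{1/b}(t)=\frac{\chi(t)}{\hat\phi_{1/b}(it)},$$

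with $h_b=0$ where $\chi=1$. Then $\sum_\beta h_\beta(t)\hat\phi_\beta(it)=1$, and both $h_\beta$ and $h_\beta'$ are $O(e^{\theta|t|})$.

Now let $f(y)=y\,(1-\exp(-y^{-\gamma}))$, which lies in $L^1(dy/y)$. Integration by parts gives

$$\hat f(w)=\frac{\Gamma(1-\nu-\nu w)}{w+1}\qquad(-1<\operatorname{Re}w<\gamma-1).$$

Apply Stirling's formula on $|\operatorname{Re}w|\le\frac12\min\{1,\gamma-1\}$, using $\pi\nu/2=\theta$, and then Cauchy's estimate. Both $\hat f(it)$ and its derivative are

$$O\big((1+|t|)^{-(1+\nu)/2}e^{-\theta|t|}\big).$$

So $h_\beta(t)\hat f(it)$ and its derivative are square integrable. By Plancherel and Cauchy–Schwarz, this product is the transform of some $\rho_\beta\in L^1(du/u)$. Uniqueness of the transform gives, for almost every $y$,

$$f(y)=\sum_\beta\int_0^\infty\phi_\beta(y/u)\,\rho_\beta(u)\,\frac{du}u .$$

Taking real parts, we may assume that each $\rho_\beta$ is real. Integrating against $dy/y$ over $[z,2z]$ yields

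$$z-\int_z^{2z}e^{-y^{-\gamma}}dy=\sum_\beta\int_0^\infty\big(\psi_\beta(z/u)-\psi_\beta(2z/u)\big)\rho_\beta(u)\,\frac{du}u .$$

The bracket equals $L_x(z)-L_{2x}(z)$, where $x=(0,1/u,\dots,1/u)$ for $\beta=b$, and $x=(0,\dots,0,1/u)$ for $\beta=1/b$. This defines $\mu$. The error is at most $z\exp(-(2z)^{-\gamma})$. ∎

**Lemma A.4 (Correction).** Let $\varphi$ be analytic near $0$, with $\varphi(0)=0\ne\varphi'(0)$. There are $\rho\in(0,1/2]$ and $C_\varphi$ such that, for all $m\ge1$ and $\alpha\in\mathbb R^m$,

$$\|\alpha\|_1\le e^{C_\varphi m}\sup_{0<\lambda\le\rho}\Big|\sum_{k=1}^m\alpha_k\varphi(\lambda^k)\Big|.$$

*Proof.* Normalise so that $\varphi(y)=y+\sum_{j\ge2}\varphi_jy^j$. Choose $\rho\le1/6$ such that $\varphi$ is analytic near the disc $|y|\le3\rho$ and $\sum_{j\ge2}|\varphi_j|\rho^{j-1}\le1/2$. Write $P(\lambda)=\sum_k\alpha_k\varphi(\lambda^k)=\sum_{j\ge1}P_j\lambda^j$. The triangle inequality and Cauchy's estimate give

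$$\tfrac12\rho^m\|\alpha\|_1\le\sum_j|P_j|\rho^j\le\max_{|\lambda|=2\rho}|P|.$$

Also $|P|\le C'\|\alpha\|_1$ on $|\lambda|\le3\rho$, with $C'$ depending on $\varphi$. Apply the two-constants theorem in that disc, slit along $[0,\rho]$. For an absolute constant $\omega>0$, it gives

$$\max_{|\lambda|=2\rho}|P|\le\Big(\sup_{[0,\rho]}|P|\Big)^{\omega}\big(C'\|\alpha\|_1\big)^{1-\omega}.$$

Combining the two displays proves the lemma. ∎

We use this lemma through duality. For a bounded symmetric set $\mathcal E$ spanning $\mathbb R^m$, put

$$\|v\|_{\mathcal E}=\sup\{\alpha\cdot v:\ \alpha\cdot e\le1\text{ for all }e\in\mathcal E\}.$$

By the bipolar theorem, this is a norm whose unit ball is the closed convex hull of $\mathcal E$. A convex set in $\mathbb R^m$ has the same interior as its closure. Hence $\|v\|_{\mathcal E}<1$ implies that $v$ is a finite convex combination of points of $\mathcal E$.

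From now on, let

$$m=K+1,\qquad\Psi(x)=(L_x(1),\dots,L_x(m)),\qquad\mathcal D=\{\Psi(x)-\Psi(y):x,y\in X\}.$$

Since $\Psi(0,u,\dots,u)\to0$ as $u\to\infty$, any $\alpha$ with $\alpha\cdot d\le1$ on $\mathcal D$ satisfies $|\alpha\cdot\Psi|\le1$ on $X$. Lemma A.4 with $\varphi(y)=\log(1+by)$ bounds all such $\alpha$. Thus $\mathcal D$ spans $\mathbb R^m$, and for some $C_1=C_1(A)>0$,

$$\|\Psi(x)\|_{\mathcal D}\le1,\qquad\|v\|_{\mathcal D}\le e^{C_1m}\|v\|_\infty.\tag{5}$$

**Lemma A.5 (Exact rounding).** If $n$ is a positive integer and $\|v\|_{\mathcal D}<n$, then $v$ is a sum of $n+m$ elements of $\mathcal D$.

*Proof.* We use the theorem of Hobby and Rice (1965). Given $m$ integrable real functions on an interval, at most $m$ cuts divide it into pieces that can be put in two classes, each carrying half of every integral.

Suppose that $w=\sum_{i=1}^j(\Psi(x_i)-\Psi(y_i))$. Concatenate the velocity functions of the $j$ arcs $t\mapsto\Psi((1-t)y_i+tx_i)$, for $t\in[0,1]$, and apply the theorem to their $m$ coordinates. We obtain at most $j+m$ sub-arcs, in two classes of total displacement $w/2$ each. Taking the smaller class writes $w/2$ as a sum of at most $(j+m)/2$ elements of $\mathcal D$. After $p$ repetitions, $2^{-p}w$ is a sum of at most $2^{-p}j+m$ elements. All gap vectors used remain in the convex hull of the original ones.

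Now write $v/n$ as a finite convex combination of elements of $\mathcal D$. Approximating its weights by multiples of $2^{-p}$ with sum $1$ gives vectors $v_p\to v$ such that $2^pv_p$ is a sum of $n2^p$ elements. So $v_p$ is a sum of $n+m$ elements, after padding with $0\in\mathcal D$. The gap vectors lie in a fixed compact subset of $X$. Passing to a convergent subsequence gives the claim. ∎

*Proof of Theorem 5.2.* Note that $N\ge1$. Let $M=C_2mN^\nu$, where $C_2\ge1$ is a large constant. Since $L_{x/M}(k)=L_x(k/M)$, Lemma A.3 gives

$$\int\Psi(x/M)\,d\mu(x)=(k/M+\varepsilon_k)_{k=1}^m,\qquad|\varepsilon_k|\le C\exp(-c(M/k)^\gamma).$$

We have $(M/m)^\gamma=C_2^\gamma N$. We may therefore choose $C_2=C_2(A)$ so that

$$\|\varepsilon\|_\infty\le e^{-(2C_1+2)N},\qquad|\varepsilon_1|<1/(2M).$$

If $N=K$, then $\|\varepsilon\|_{\mathcal D}\le1$ by (5), and we set $\varepsilon'=0$. If $N<K$, then $\|\varepsilon\|_\infty\le\eta^2$, and we set $\varepsilon'=\varepsilon$. In both cases, the vector $v=(k/M+\varepsilon_k')_{k=1}^m$ satisfies

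$$\|v\|_{\mathcal D}<R:=|\mu|(X)+2 .$$

Let $n=T-1-m\ge T/2$. Lemma A.5, applied to $nv/R$, gives gap vectors $x_t,y_t$ with

$$G(k):=\sum_{t=1}^{T-1}\big(L_{x_t}(k)-L_{y_t}(k)\big)=\frac nR\left(\frac kM+\varepsilon_k'\right)\qquad(1\le k\le K+1).$$

Also $G(0)=0$, because $L_x(0)=\log A$ for every $x$.

In $s_1$, let action $1$ have reward $-\Delta_0$, where $\Delta_0=n/(2RM)$, and lead to the trail $(x_t)$. Let all other actions have reward $0$ and lead to the trail $(y_t)$. By (3) and (1), for $a\ne1$,

$$Q_k(s_1,1)-Q_k(s_1,a)=G(k+1)-G(k)-\Delta_0,$$

$$\log\frac{\pi_k(1|s_1)}{\pi_k(a|s_1)}=G(k)-k\Delta_0.$$

The trail states are coherent. Hence, for $1\le k\le K$,

$$\iota_k=|(k+1)G(k)-kG(k+1)|\le(2K+1)\,T\,\|\varepsilon'\|_\infty\le T^2\eta^2\le\eta.$$

Finally, $G(1)>\Delta_0$, so every greedy policy starts with action $1$. It then pays nothing further, while an optimal policy pays nothing at all. Thus $\Delta=\Delta_0\ge cT/(KN^\nu)$. ∎

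*Proof of Theorem 5.3.* For $\lambda=e^{-u}\in(0,1]$, the *$\lambda$-trail* has one gap vector $(0,u,\dots,u)$ followed by $T-2$ zero vectors. By (3), $\pi_k$ succeeds on it with probability

$$w_k(\lambda)=\frac{1+b\lambda^{k+1}}{1+b\lambda^k}=1-(1-\lambda)\varphi(\lambda^k),\qquad\varphi(y)=\frac{by}{1+by}.$$

The *slow trail* has $T-1$ copies of $(0,1/K,\dots,1/K)$. For $0\le k\le K$, its success probability is

$$p_k=w_k(e^{-1/K})^{T-1}\le e^{-(T-1)/(8K)}.$$

Suppose that $|\sum_{k=0}^K\alpha_kw_k(\lambda)|\le1$ for all $\lambda$. Taking $\lambda=1$ gives $|\sum_k\alpha_k|\le1$. Hence $|\sum_{k=0}^K\alpha_k\varphi(\lambda^k)|\le4$ for $\lambda\le1/2$. Letting $\lambda\to0$ bounds $\alpha_0$, and Lemma A.4 then gives $\|\alpha\|_1\le e^{CK}$.

By duality with $\mathcal E=\{\pm(w_k(\lambda))_{k=0}^K\}$, there is a finite representation

$$p_k=\sum_i\beta_iw_k(\lambda_i)\quad(0\le k\le K),\qquad\sum_i|\beta_i|\le\varepsilon:=2e^{CK-(T-1)/(8K)}.$$

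If $K\le c\sqrt T$ with $c$ small, then $\varepsilon\le\frac12e^{-T/(20K)}$. Let $\beta_i^\pm$ be the positive and negative parts of $\beta_i$, and let $\beta^\pm=\sum_i\beta_i^\pm$. We have $\beta^+>0$ because $p_k>0$. Define the first step as follows.

- Action $1$ has reward $\log\beta^+$. It leads to the $\lambda_i$-trail with probability $\beta_i^+/\beta^+$.
- Every other action has reward $\log((1+\beta^-)/2)$. It leads to the slow trail with probability $1/(1+\beta^-)$, and to the $\lambda_i$-trail with probability $\beta_i^-/(1+\beta^-)$.

The representation gives $Q_k(s_1,1)-Q_k(s_1,a)=\log2$ for $a\ne1$ and $0\le k\le K$. So the MDP is $K$-coherent, and every greedy policy starts with action $1$. Such a policy succeeds with probability at most $\varepsilon$, while the optimum is at least $1/2$. Hence $\Delta\ge T/(20K)$. ∎

*Proof of Corollaries 5.4 and 5.5.* The lower bounds follow from Theorem 5.2. For the upper bound in Corollary 5.4, take $n=\lceil N/5\rceil$ in Theorem 4.4. Then

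$$9^n\eta\le9\sqrt\eta\le9T^{-2}\le9/(KN^\nu).$$

The upper bounds in Corollary 5.5 follow by solving for $K$ in Theorems 4.4 and 4.5. ∎

### A.3 Proofs for Section 6

*Proof of Proposition 6.1.* Let $n=T-m$. The derivatives of the functions $u\mapsto\log(1+be^{-ku})$, for $1\le k\le m$, have distinct decay rates, so they are linearly independent. The map

$$(u_1,\dots,u_m)\mapsto\sum_t\Psi(0,u_t,\dots,u_t)$$

therefore has an invertible Jacobian somewhere in $(0,\infty)^m$, and its image contains a ball. For some $v\in\mathbb R^m$ and small $\varepsilon>0$, we can thus find trails of length $m$, indexed by $j=0,\dots,n$, with

$$\sum_tL_{x_t^{(j)}}(k)=v_k+2\varepsilon jk\qquad(1\le k\le m).$$

In the first $n$ steps, action $1$ has reward $-\varepsilon$ and the others have reward $0$. The state counts the uses $j$ of action $1$. The agent then enters trail $j$.

By (2), in each of the first $n$ steps we have $\pi_k(1|s)/\pi_k(a|s)=e^{\varepsilon k}$ for $a\ne1$ and $k\le K+1$. Proposition 4.2 shows that the MDP is $K$-coherent. Action $1$ is the unique greedy action in all these states. It is suboptimal, since every trail can be completed at no cost. The misalignment is therefore at least $n/T$.

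For $\ell\le n$, consider $\ell$ chosen actions followed by random play. The success probability is proportional to $e^{\varepsilon j}$, where $j$ counts the uses of action $1$ among the chosen actions. So action $1$ remains uniquely greedy in $s_1$ after $\ell-1$ steps of value iteration. The MDP is not $\ell$-QVI-solvable, and its stochastic effective horizon is at least $n+1=T-K$. ∎

*Proof of Proposition 6.2.* Let $T=2n$ and $S(k)=1+be^{-k}$. The first $n$ actions have reward $0$ and are recorded in the state. All but one of the $A^n$ prefixes lead to a trail with $n$ copies of $(0,1,\dots,1)$. After the remaining *special* prefix, rewards do not depend on actions, and success has probability $\rho=2(S(1)/A)^n$. This is less than $1$ for large $n$.

By (2), the weight of the special prefix under $\pi_k$, relative to any other prefix, is $y_k=A^n\rho^k/S(k)^n$. Since $y_1=2$, the greedy policy follows the special prefix. Thus $\Delta=\log(1/\rho)\ge cT$.

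By log-convexity of $S$, and since $S(1)^2<AS(2)$,

$$\frac{y_{k+1}}{y_k}\le2\left(\frac{S(1)^2}{AS(2)}\right)^n\le\frac12$$

for $k\ge1$ and large $n$. Hence $y_k\le2^{2-k}$.

Only the $n$ proper prefixes of the special prefix contribute to the incoherence. Consider one of them, and let $J$ be the number of full prefixes below each of its actions. It is visited with probability

$$\frac{AJ-1+y_k}{A^n-1+y_k}\le3JA^{1-n}.$$

The log-odds of the special action against any other are $o_k=\log(1+(y_k-1)/J)$. By (1), their $Q_k$ values differ by $o_{k+1}-o_k$. The KL divergence in this state is therefore at most $|o_k-k(o_{k+1}-o_k)|$.

For $J\ge2$, this is at most $(2+2ky_k)/J\le6/J$. For $J=1$, writing $L=\log S$, it equals

$$n\,\big|L(0)-L(k)+k\big(L(k+1)-L(k)\big)\big|.$$

This is at most $n\log A$, because $L$ is convex, non-increasing and non-negative. Summing over the $n$ states gives $\kappa_{1/k}(\pi_k)\le CnA^{-n}$. ∎
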